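\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{From Convexity to Universality: The Optimal Sets of\\ Deep ReLU Networks with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sets occur as the optimal predictions of a deep ReLU network trained with squared loss and weight decay, with no limit on width. With two layers this set is always convex. We prove that at every depth of three or more, already with two inputs and one output, the sets arising from rational data are exactly the nonempty compact semialgebraic sets defined over the rationals. Consequently, optimal weights have no general expression by radicals, no Lasso over wedge product features is exact for deep networks, and the space of optimal functions can have the topology of any finite simplicial complex. We also prove that training at unlimited width is complete for the existential theory of the reals, in every fixed dimension $d\ge2$ and at every fixed depth $L\ge3$.
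\end{abstract}

\section{Introduction}

A wide two-layer ReLU network with weight decay solves a convex problem, and this fact has led to explicit descriptions of what it learns. Pilanci \cite{pilanci} expressed its neurons as wedge products of training samples selected by a Lasso, exactly for $\ell_1$ regularization and approximately for weight decay. The larger aim of that work is an analytical description of optimal \emph{deep} networks. It also raises the problem of describing the entire optimal set. In this paper we settle both questions, in the worst case over data, for standard fully connected deep networks with weight decay. One additional hidden layer turns a convex optimal set into an arbitrary semialgebraic one, and no amount of width undoes this.

\subsection{Prior work}

Univariate two-layer networks with weight decay were related to linear splines in \cite{savarese}, and a finite convex program for any input dimension was found in \cite{pe}. Its solution set is a polytope \cite{mp}, and at width $n+1$ all sublevel sets of the training objective are connected \cite{kmp}. Exact descriptions at larger depth are known for special data \cite{reveal} and for sums of parallel subnetworks \cite{beyond,wep,zeger}. For standard deep networks, the formulas of \cite{pilanci} involve the unknown activations of earlier layers, and for weight decay they are approximate. It is known that standard deep networks can have a duality gap \cite{wep}, and that their representation cost has a nonconvex unit ball when there are at least two inputs and two outputs \cite{op}. These results do not say how complicated the optimal set can be.

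Published hardness results rely on a growing dimension or on a budget of neurons. Two-layer training with weight decay is NP-hard when the dimension grows \cite{wp}. Fitting data with a prescribed architecture is $\ER$-complete \cite{akm} and is NP-hard in the plane \cite{fh}. Minimizing the number of neurons in two hidden layers is NP-hard as well \cite{lee}. The closest result is that of Bertschinger et al.\ \cite{bert}, who prove $\ER$-completeness and algebraic universality for two-layer networks with two inputs, two outputs and a prescribed width. Their argument counts neurons. That tool is unavailable here, and in fixed dimension a wide two-layer network with weight decay is governed by a convex program of polynomial size.

We borrow several ideas. The form of our main theorem goes back to Mn\"ev \cite{mnev}. Scaling variables down and simulating multiplication by inversion comes from \cite{aam}, and gadgets built from collinear samples appear in \cite{bert}. Bounding a network by the product of its Frobenius norms is standard \cite{nts}. Lemma~\ref{lem:atoms}(a) is a form of the univariate depth saturation studied by Nakhleh and Nowak \cite{nn}, and the width bound in Lemma~\ref{lem:width} is essentially due to Jacot et al.\ \cite{jacot}.

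\subsection{Summary of results}

\noindent\textbf{Every compact semialgebraic set occurs.} Theorem~\ref{thm:main} characterizes the possible sets of optimal predictions. Theorem~\ref{thm:top} shows that the space of optimal functions itself can have any finite topological type.

\smallskip
\noindent\textbf{There is no analytical formula.} Every real algebraic number can be forced into the field generated by the optimal weights (Corollary~\ref{cor:rad}). This rules out exact wedge product dictionaries of any size, with no complexity assumption.

\smallskip
\noindent\textbf{Training at unlimited width is $\ER$-complete.} This holds in the plane at every depth $L\ge3$ (Theorem~\ref{thm:er}).

\smallskip
The main new step is a rigidity statement (Proposition~\ref{prop:rigid}). For a suitable dataset, every network of any width and depth that attains a convex lower bound is described by two unknown univariate functions. Further samples then impose polynomial equations on these functions.

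\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. Vector norms are Euclidean. A set is \emph{semialgebraic over $\mathbb Q$} if it is a finite Boolean combination of sets $\{p\ge0\}$, where the polynomials $p$ have rational coefficients. It is \emph{basic} if it is a finite intersection of such sets, which allows equations. The class $\ER\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to deciding whether a semialgebraic set over $\mathbb Q$ is nonempty. Spaces of functions carry the topology of locally uniform convergence.

\section{Setting and Methodology}

\subsection{Preliminaries}

A network of depth $L$ with parameters $\theta$ computes
\[
\phi^{(0)}=x\in\R^d,\qquad g^{(l)}=W^{(l)}\phi^{(l-1)}+b^{(l)},\qquad \phi^{(l)}=(g^{(l)})_+,\qquad f_\theta=g^{(L)}\in\R .
\]
The entries of $g^{(l)}$ are \emph{preactivations}, and those of $\phi^{(1)},\dots,\phi^{(L-1)}$ are \emph{neurons}. Given $n\ge1$ samples $(x_i,y_i)$, the training problem is to minimize
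\begin{equation}\label{eq:train}
J(\theta)=\frac12\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2+\lambda R(\theta),\qquad R(\theta)=\sum_{l=1}^L\|W^{(l)}\|_F^2,
\end{equation}
over all finite hidden widths. As in \cite{pilanci}, biases are not penalized. The \emph{prediction set} at test points $x'_1,\dots,x'_m$ is
\[
\big\{(f_\theta(x'_1),\dots,f_\theta(x'_m)):\ \theta\text{ minimizes }J\big\}\subseteq\R^m .
\]
For $L=2$ it is convex. Indeed, placing two networks side by side, with weights scaled by $\sqrt\alpha$ and $\sqrt{1-\alpha}$, takes the same convex combination of their functions and of their penalties.

\subsection{Atoms along a bent line}

Let $e=(1,0)$ and $e'=(-\frac35,\frac45)$. Define $\gamma(\tau)=\tau e$ for $\tau\ge0$ and $\gamma(\tau)=|\tau|e'$ for $\tau\le0$, and fix integers $A<-3$ and $Z>2$. For a continuous piecewise linear $g:\R^2\to\R$ we abbreviate $g(\gamma(\tau))$ to $g(\tau)$. With the convention that $g'=0$ outside $[A,Z]$, put
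\[
Dg(\tau)=g'(\tau+)-g'(\tau-),\qquad \nu(g)=\frac12\sum_{\tau\in[A,Z]}|Dg(\tau)| .
\]
We call $\tau$ a positive or negative \emph{atom} of $g$ if $Dg(\tau)$ is positive or negative. The endpoints can be atoms. Since $\sum_\tau Dg(\tau)=0$, the seminorm $\nu(g)$ equals the total size of the positive atoms, and also that of the negative atoms.

A sum $\sum_kg_k$ is \emph{coherent} if no point is a positive atom of one summand and a negative atom of another. This is equivalent to $\nu(\sum_k g_k)=\sum_k\nu(g_k)$. Every atom of a summand is then an atom of the sum, with the same sign.

Our dual certificate is the linear functional
\[
\Lambda(g)=g(A)-g(A+1)-g(-2)+\tfrac32g(-1)-\tfrac12g(1)-g(Z-1)+g(Z).
\]

\begin{lemma}\label{lem:atoms}
\begin{enumerate}
\item[(a)] $\nu(g_+)\le\nu(g)$. Equality holds exactly when $g>0$ at every negative atom of $g$. These points are then negative atoms of $g_+$.
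\item[(b)] If $g(x)=u^Tx+b$, then $\nu(g)\le\|u\|$, with equality exactly when $u$ is a multiple of $e$ or $e'$.
\item[(c)] $|\Lambda(g)|\le\nu(g)$. If $\Lambda(g)=\nu(g)$, then the negative atoms of $g$ lie in $\{A,-1,Z\}$ and its positive atoms lie in $[A+1,-2]\cup[1,Z-1]$.
\end{enumerate}
\end{lemma}

\subsection{A convex lower bound and its equality case}

\begin{definition}
A network is \emph{balanced} if the rows of $W^{(1)}$ are unit vectors and, for each hidden layer $(\phi_k)_k$, there are numbers $q_k\ge0$ with sum $1$ such that every preactivation of the next layer has the form
\begin{equation}\label{eq:bal}
g_j=\sum_k\varepsilon_{jk}\,q_k\,\phi_k+c_j,\qquad \varepsilon_{jk}\in\{-1,1\}.
\end{equation}
This includes the output. The network is \emph{tight} if, in addition, all $q_k$ are positive and all neurons and preactivations have $\nu=1$.
\end{definition}

In a tight network every sum \eqref{eq:bal} is coherent, and the rows of $W^{(1)}$ lie in $\{\pm e,\pm e'\}$.

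\begin{lemma}\label{lem:bound}
Every network on $\R^2$ satisfies $R(\theta)\ge L\,\nu(f_\theta)^{2/L}$. If $\nu(f_\theta)=1$ and $R(\theta)=L$, then $f_\theta$ is computed by a tight network of depth $L$, whose numbers $q_k$ in layer $l$ are the nonzero squared row norms of $W^{(l)}$. Conversely, every balanced network can be rescaled to have $R=L$ without changing its function.
\end{lemma}

Thus attaining the bound forces each matrix of absolute weights after the first to have rank one. This is the source of nonlinear equations at unlimited width.

\section{Theoretical Results}

Throughout this section, $L\ge3$, $d\ge2$ and a rational $\lambda>0$ are arbitrary and fixed. All proofs are in the Appendix.

\subsection{The optimal set}

\begin{theorem}[Universality]\label{thm:main}
A set $K\subseteq\R^m$ is the prediction set of \eqref{eq:train} for some rational dataset and rational test points if and only if $K$ is nonempty, compact and semialgebraic over $\mathbb Q$. The dataset can be chosen so that $K$ is also the prediction set of every fixed architecture whose hidden widths are at least $n$.
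\end{theorem}

\begin{theorem}[The entire optimal set]\label{thm:top}
Let $K$ be nonempty, compact and basic. The dataset in Theorem~\ref{thm:main} can be chosen so that the following also hold.
\begin{enumerate}
\item[(a)] For $L=3$, evaluation at the test points is a homeomorphism from the space of optimal functions onto $K$. For $L>3$ the same is true once each optimal $f$ is replaced by $\min(f,y^*)$, where $y^*=\max_if(x_i)$ is the same for all of them.
\item[(b)] In every architecture with hidden widths at least $n$, the set of optimal parameters has a retract homeomorphic to $K$.
\end{enumerate}
\end{theorem}

\begin{remark}
Every finite simplicial complex is homeomorphic to a compact basic set: take $z\ge0$ with $\sum_i z_i=1$ and $\prod_{i\in I}z_i=0$ for each non-face $I$. So the optimal functions of a three-layer network can form two points, a circle or a Klein bottle. When they form a disconnected set, they are not a continuous image of the solution set of any convex program.
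\end{remark}

The disconnection survives perturbations of the data.

\begin{corollary}\label{cor:valleys}
For every $m$ there are a nonempty open set of datasets with $n=O(m)$ samples and a level $J_1$ with the following property. For each of these datasets and all hidden widths at least $n$, the set $\{f_\theta:J(\theta)\le J_1\}$ has at least $2^m$ connected components.
\end{corollary}

\subsection{Analytical expressions}

\begin{corollary}\label{cor:rad}
For every real algebraic number $\zeta$ there is a rational dataset such that $\zeta$ lies in the field generated by the entries of $W^{(1)}$ and $W^{(2)}$, for every optimal network. In particular, there is a rational dataset for which both of the following hold.
\begin{enumerate}
\item[(a)] No optimal network has weights expressible by radicals.
\item[(b)] Take any finite dictionary of functions whose values at rational points are expressible by radicals. The squared-loss Lasso over this dictionary, with any nonnegative penalty weights expressible by radicals, has a solution that is not an optimal function for \eqref{eq:train}.
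\end{enumerate}
\end{corollary}

\begin{remark}
Part (b) covers every dictionary built from the data by wedge products, Hodge duals, reflections, $\ell_1$ or $\ell_2$ normalization and ReLUs, iterated any number of times. It is consistent with the deep weight decay theorem of \cite{pilanci}, which is an approximation result.
\end{remark}

\subsection{Complexity of training}

\begin{theorem}\label{thm:er}
Given a rational dataset and a rational $J_0$, it is $\ER$-complete to decide whether some network of depth $L$ has $J(\theta)\le J_0$. It is also $\ER$-complete to decide whether some network of depth $L$ interpolates a given rational dataset with $R(\theta)\le L$.
\end{theorem}

\subsection{Interpretation of the optimal networks}

In suitable affine coordinates $(s,t)$, and up to scale, the optimal functions for our datasets have the form
\[
F_0\big(G(s),t\big)+w\big(t+G(s)\big)-w\big(t-G(s)\big)\qquad(t\ge0),
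\]
where $F_0$ is known. The convex function $G$ records the weights of the first layer, and $w$ records those of the second. A sample placed where $G$ is known imposes a linear equation on $w$. A sample placed where $G$ is unknown sees the product of a slope of $G$ and a slope of $w$. These two kinds of sample suffice to express any bounded polynomial system.

\section{Discussion}

\noindent\textbf{Computational complexity.} Semidefinite feasibility lies in both $\ER$ and co-$\ER$, by the exact duality theory of \cite{ramana}. Hence, unless these classes coincide, no semidefinite program computable in polynomial time captures the decision problem of Theorem~\ref{thm:er}. For two layers in fixed dimension, a second-order cone program suffices \cite{pe}.

\smallskip
\noindent\textbf{Duality.} On the datasets of Theorem~\ref{thm:main}, a single linear functional certifies the optimal value, and the fitted labels are unique and rational. Knowing a tight dual certificate therefore does not make the optimal deep networks simple.

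\smallskip
\noindent\textbf{Scope.} Our theorems concern worst-case data and, apart from Corollary~\ref{cor:valleys}, exact optima. They leave room for approximate formulas and for exact formulas on structured data. Our proofs do not cover $d=1$ or penalized biases.

\appendix
\section{Appendix -- Mathematical Proofs}

The constructions use $d=2$. For larger $d$, pad the inputs with zeros. Weights on the extra coordinates only increase $R$, so they vanish at every optimum.

\subsection{Proofs of Lemma \ref{lem:atoms} and Lemma \ref{lem:bound}}

\begin{proof}[Proof of Lemma \ref{lem:atoms}]
(a) Where $g(\tau)>0$ we have $D(g_+)(\tau)=Dg(\tau)$. Where $g(\tau)\le0$, the function $g_+$ attains its minimum, so $D(g_+)(\tau)\ge0$. This also holds at the endpoints. Now add up the negative atoms.

(b) The values of $Dg$ at $A,0,Z$ are $-u^Te'$, $u^T(e+e')$ and $-u^Te$, and there are no other atoms. These three numbers sum to zero, so $\nu(g)$ is the largest of their absolute values. Finally, $\|e\|=\|e'\|=1$ and $\|e+e'\|^2=\frac45$.

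(c) Let $\psi$ equal $0$ on $\{A,-1,Z\}$ and $1$ on $[A+1,-2]\cup[1,Z-1]$, and interpolate linearly. Summation by parts gives $\sum_\tau\psi(\tau)Dg(\tau)=-\int\psi'g'=\Lambda(g)$. The left side is at most the total size of the positive atoms. Equality requires $\psi=1$ at positive atoms and $\psi=0$ at negative ones. Apply the same bound to $-g$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bound}]
Let $\rho^{(l)}_k=\nu(\phi^{(l)}_k)$ for $1\le l<L$, and let $\rho^{(L)}=\nu(f_\theta)$. Lemma~\ref{lem:atoms} gives $\rho^{(1)}_j\le\nu(g_j^{(1)})\le\|W^{(1)}_{j\cdot}\|$. For $l\ge2$,
\[
\rho^{(l)}_j\le\nu(g^{(l)}_j)\le\sum_k|W^{(l)}_{jk}|\,\rho^{(l-1)}_k\le\|W^{(l)}_{j\cdot}\|\,\|\rho^{(l-1)}\| .
\]
Hence $\nu(f_\theta)\le\prod_l\|W^{(l)}\|_F\le(R/L)^{L/2}$.

If $\nu(f_\theta)=1$ and $R=L$, all these inequalities are equalities, and $\|W^{(l)}\|_F=\|\rho^{(l)}\|=1$ for every $l$. Thus $\rho_j^{(l)}=\|W^{(l)}_{j\cdot}\|$, and equality in Cauchy--Schwarz gives $|W^{(l)}_{jk}|=\rho^{(l)}_j\rho^{(l-1)}_k$ for $l\ge2$. Neurons with $\rho_k=0$ have zero outgoing weights and can be deleted. Dividing each remaining neuron by $\rho_k$ gives a tight network with $q_k=\rho_k^2$.

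Conversely, multiply each neuron of a balanced network by $\sqrt{q_k}$. The rows of the first matrix then have norms $\sqrt{q_k}$, the weights between hidden layers are $\pm\sqrt{q_jq_k}$, and the output weights are $\pm\sqrt{q_k}$. Every weight matrix has Frobenius norm $1$.
\end{proof}

\subsection{Rigidity of tight networks}

Fix an integer $N\ge1$ and put
\[
Q=5N^2,\qquad S=8N,\qquad M=22N,\qquad A=-M-1,\qquad Z=S+1 .
\]
We use the rational affine coordinates $s=e^Tx-1$ and $t=e'^Tx-1$ on $\R^2$. Along $\gamma$ we have $s_+=(\tau-1)_+$ and $t_+=(-1-\tau)_+$. Let $\mu_1=\dots=\mu_N=1$ and $\mu_{N+1}=Q-N$, and define
\begin{gather*}
h(u)=\sum_{j=1}^{N+1}\mu_j(u-j)_+,\qquad G_0(s)=\frac1S\sum_{i=0}^{S-1}(s-i)_+,\\
F_0(a,t)=h(t+a)+h(t-a)+Q(a-t),\qquad P(t)=F_0(0,t)=2h(t)-Qt .
\end{gather*}
For $i\in[S]$, the function $G_0$ has slope $i/S$ on $[i-1,i]$, and $G_0(i)=i(i+1)/(2S)$. The convex function $P$ has slope $-Q$ up to $t=1$, decreases strictly up to $t=N+1$, and has slope $Q$ from there on. Put $y_{\min}=P(N+1)/(4Q)$ and $y_{\max}=P(M)/(4Q)$. Since $h(u)\le Qu_+$,
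\begin{equation}\label{eq:range}
F_0(a,t)+1\le 17NQ+1<18NQ\le P(M)\qquad(0\le a\le5N,\ 0\le t\le7N).
\end{equation}

The \emph{base label} of a point $(s,t)$ is $F_0(G_0(s),t_+)/(4Q)$. The \emph{frame} is the following set of points, with their base labels:
\[
\gamma(-1-t)\ \text{ for }t\in\{0,\tfrac12,1,\dots,M\};\qquad \gamma(1),\ \gamma(Z-1),\ \gamma(Z);\qquad (s,t)=(0,0),\ (0,1),\ (S,0).
\]
Every function $f$ that fits the frame has $\Lambda(f)=(Q+Q+0+2Q)/(4Q)=1$. The last three labels are distinct, so $f$ is not a function of $s$ alone or of $t$ alone.

Call a pair $(G,w)$ \emph{admissible} if $G$ is a nonnegative combination of functions $(s-b)_+$ with $0\le b<S$, and
\[
w(u)=\sum_{j=1}^{N+1}d_j(u-j)_+,\qquad \sum_jd_j=0,\qquad |d_j|\le\mu_j .
\]
Such a $w$ vanishes on $(-\infty,1]$ and is constant on $[N+1,\infty)$. Define
\begin{align}
F_w(a,t)&=F_0(a,t)+w(t+a)-w(t-a)\label{eq:wave}\\
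&=\sum_j(\mu_j+d_j)(a+t-j)_++\sum_j(\mu_j-d_j)\big[(a-t+j)_+-j\big],\label{eq:net}
\end{align}
and let $f_{G,w}(x)=F_w(G(s),t_+)/(4Q)$. The two expressions agree because $(a-t+j)_+-j=(t-a-j)_++a-t$ and $\sum_j(\mu_j-d_j)=Q$. By \eqref{eq:net}, $F_w$ is nondecreasing in $a$. As $F_w(0,t)=P(t)$, we have $f_{G,w}\ge y_{\min}$ everywhere.

\begin{proposition}[Rigidity]\label{prop:rigid}
Suppose that $f$ is computed by a tight network of depth $L\ge2$ and fits the frame. Then $L\ge3$ and $f=\Phi\circ f_{G,w}$ on $\R^2$, where $(G,w)$ is admissible and $\Phi$ is nondecreasing and equals the identity on $[y_{\min},y_{\max}]$. If $L=3$, then $f=f_{G,w}$.
\end{proposition}

\begin{proof}
We begin with four observations.

\smallskip
\emph{(O1) The negative atoms of $f$ are $A$, $-1$ and $Z$. Moreover $f(-1-t)=P(t)/(4Q)$ for $0\le t\le M$, $f=0$ on $[-1,1]$, and $f$ is nondecreasing on $[1,Z]$.}

Indeed, $\Lambda(f)=\nu(f)=1$. By Lemma~\ref{lem:atoms}(c), $f$ is convex on $[A,-1]$ and on $[-1,Z]$, and affine on $[-1,1]$. A convex function whose graph contains three collinear points is affine between them, so the frame gives the claims.

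\smallskip
\emph{(O2) A first-layer neuron with no atom at $0$ is $(e^Tx-c)_+$ or $(e'^Tx-c)_+$ with $c>0$.}

Write the neuron as $(u^Tx-c)_+$. Its preactivation has an atom at $0$ of size $u^T(e+e')=\pm\frac25$, so $c\ge0$. For $u\in\{-e,-e'\}$ this atom is negative, and Lemma~\ref{lem:atoms}(a) would force $c<0$. For $u\in\{e,e'\}$ and $c=0$, the neuron has an atom at $0$.

\smallskip
\emph{(O3) A neuron with no atom at $0$ is constant near $\tau=0$.}

In the first layer this follows from (O2). Consider a later neuron $g_+$ with no atom at $0$. If $g(0)\le0$, then $g_+$ is affine near $0$ and has a minimum there, so it is constant near $0$. If $g(0)>0$, then $g$ has no atom at $0$. By coherence no neuron of the previous layer has one, and induction applies.

\smallskip
\emph{(O4) No neuron beyond the first layer is constant on $[A,0]$ or on $[0,Z]$.}

Define seminorms $\nu_{\rm left}$ and $\nu_{\rm right}$ in the same way as $\nu$, using these two intervals. They also satisfy Lemma~\ref{lem:atoms}(a). A first-layer neuron with weight $\pm e$ has $\nu_{\rm left}\le\frac35$ and $\nu_{\rm right}\le1$. For weight $\pm e'$ the two bounds are exchanged. Both kinds occur, since $f$ depends on both $s$ and $t$. By \eqref{eq:bal} and induction, both seminorms are less than $1$ on all later neurons. But for a neuron that is constant on one interval, the seminorm of the other interval equals $\nu=1$.

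\smallskip
Suppose that $L=2$. By (O1) and coherence, all neurons are as in (O2). Those of the first form vanish on $[A,0]$. Those of the second form share the negative atom $A$, so their output weights have the same sign. Then $f$ is monotone on $[A,0]$, contradicting (O1).

Now let $L\ge3$ and argue by induction on $L$. Write the last two layers as
\[
f=\sum_j\eta_jp_j(g_j)_++c,\qquad g_j=\sum_k\varepsilon_{jk}q_k\phi_k+c_j,
\]
where $\eta_j=\pm1$, $p_j>0$ and $\sum_j p_j=1$. Coherence and Lemma~\ref{lem:atoms}(a) give
\begin{equation}\label{eq:star}
\tau\text{ is a negative atom of }\varepsilon_{jk}\phi_k\quad\Longrightarrow\quad g_j(\tau)>0\ \text{ and }\ \eta_jDf(\tau)<0 .
\end{equation}
Each $\phi_k$ has atoms of both signs. So if $\varepsilon_{jk}=\varepsilon_{j'k}$ for even one $k$, then $\eta_j=\eta_{j'}$. In particular, if both output signs occur, then $\eta_j\varepsilon_{jk}$ is independent of $j$ for every $k$. Say that $\phi_k$ \emph{flips} if $\varepsilon_{jk}$ takes both signs as $j$ varies. The following three cases are exhaustive.

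\smallskip
\emph{Case 1: $\eta_j\varepsilon_{jk}$ is independent of $j$ for every $k$.}
Put $g=\sum_k\eta_j\varepsilon_{jk}q_k\phi_k$. Then $g_j=\eta_j(g-\beta_j)$ for constants $\beta_j$, and $f=\Phi\circ g$ for the nondecreasing function
\[
\Phi(z)=\sum_j\eta_jp_j\big(\eta_j(z-\beta_j)\big)_++c .
\]
Let $\tau_0=-N-2$. By (O1) and \eqref{eq:range}, $f$ decreases affinely on $[A,\tau_0]$, from its unique maximum on $[A,Z]$ to its unique minimum. Since $\Phi$ is nondecreasing, $g$ decreases strictly on $[A,\tau_0]$, and its range on $[A,Z]$ is $I=[g(\tau_0),g(A)]$.

If some $\beta_j$ were interior to $I$, then $(g_j)_+$ would have an atom in $(A,\tau_0)$. By coherence so would $f$, which is false. So no $g_j$ changes sign on $[A,Z]$, and $\nu((g_j)_+)=1$ forces $g_j\ge0$ there. Hence $\Phi$ has slope $1$ on $I$. After adding a constant to $g$, we may assume that $\Phi$ is the identity on $I=[y_{\min},y_{\max}]$. Then $g=f$ on $[A,Z]$. The same holds at the last three frame points, whose labels are interior to $I$.

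Thus $g$ fits the frame and is computed by a tight network of depth $L-1$. The induction hypothesis shows that $L\ge4$ and completes this case.

\smallskip
\emph{Case 2: all $\eta_j=-1$ and some $\phi_k$ flips.}
A positive atom of $(g_j)_+$ is a negative atom of $f$. So every $(g_j)_+$ is concave on $[A,-1]$ and on $[-1,Z]$. Let $\tau$ be an atom of the flipping neuron. By \eqref{eq:star}, $Df(\tau)>0$, so $\tau$ is interior to one of these two intervals. Choose $j$ such that $\tau$ is a positive atom of $\varepsilon_{jk}\phi_k$. It is a positive atom of $g_j$ but not of $(g_j)_+$, so $g_j(\tau)\le0$.

A nonnegative concave function with an interior zero vanishes identically. Hence $(g_j)_+$ vanishes on $[-1,Z]$ or on $[A,-1]$. In the second event it also vanishes on $[-1,1]$, by (O3), because it has no atom in $(-1,1)$. Both events contradict (O4).

\smallskip
\emph{Case 3: all $\eta_j=1$ and some $\phi_k$ flips.}
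By \eqref{eq:star}, all atoms of a flipping neuron lie in $\{A,-1,Z\}$. By (O3) it is constant on $[-1,Z]$. By (O4) it belongs to the first layer, so $L=3$, and by (O2) it equals $t_+$. Coherence gives all flipping neurons the same sign within each $g_j$.

Let $\phi_k$ be a neuron that does not flip, and let $\varepsilon_k$ be its sign. It shares no atom with $t_+$, since coherence would then tie its sign to that of $t_+$. So $A$ and $-1$ are not atoms of $\phi_k$. By \eqref{eq:star}, the only negative atom of $\varepsilon_k\phi_k$ is $Z$, and therefore $\varepsilon_k\phi_k$ is nondecreasing on $[A,Z]$.

Choose $j$ such that $t_+$ enters $g_j$ with a minus sign. Then $g_j(-1)>0$ by \eqref{eq:star}, and $g_j$ is nondecreasing on $[-1,Z]$, so it is positive there. Hence an atom of $\phi_k$ in $(-1,1)$ would be an atom of $f$, and there is none. Now (O2) shows that $\phi_k=(s-b_k)_+$ with $0\le b_k<S$, and that $\varepsilon_k=1$.

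Let $\alpha$ be the sum of the $q_k$ over flipping neurons, and let $G=\alpha^{-1}\sum q_k(s-b_k)_+$, summed over the others. Every $g_j$ has one of the forms
\[
\alpha\big(G(s)+t_+-\beta\big)\qquad\text{or}\qquad\alpha\big(G(s)-t_++\beta\big).
\]
We claim that $0<\beta<M$. For the first form, \eqref{eq:star} at $A$ gives $\beta<M$, and $\beta\le0$ would make $-1$ a positive atom of $(g_j)_+$ and of $f$. For the second form, \eqref{eq:star} at $-1$ gives $\beta>0$, and $\beta\ge M$ would make $A$ a positive atom of $f$.

So $(g_j)_+$ has an atom at $-1-\beta\in(A,-1)$, and (O1) gives $\beta\in[N+1]$. Collecting equal neurons,
\[
4Qf=\text{const}+\sum_{j=1}^{N+1}\Big[\pi_j\big(G(s)+t_+-j\big)_++\pi'_j\big(G(s)-t_++j\big)_+\Big],\qquad \pi_j,\pi'_j\ge0 .
\]
Comparing the kinks and the initial slope with those of $P$ gives $\pi_j+\pi'_j=2\mu_j$ and $\sum_j\pi'_j=Q$. Hence $d_j=\pi_j-\mu_j$ defines an admissible $w$. Both $f$ and $f_{G,w}$ vanish at $s=t=0$, so $f=f_{G,w}$.
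\end{proof}

\subsection{A normal form for polynomial systems}

A \emph{grid function} is a continuous function $w$ that is affine between consecutive integers and vanishes outside $(1,N+1)$. Its normalized slopes are
\[
\xi_j=\frac{2\,(w(j+1)-w(j))}{2Q-j},\qquad j\in[N].
\]
A \emph{grid system} of size $N$ is a finite list of constraints of two kinds on a grid function.
\begin{itemize}
\item \emph{Linear constraints:} $w(u)-w(u')=c$, with rational $1\le u'\le u\le N+1$ and rational $|c|\le1$.
\item At most $N$ \emph{inversion constraints:} $(1+\xi_j)(1+\xi_k)=1$ and $\xi_j\ge0$. Each is accompanied by the linear constraints $w(j+1)=w(k)=0$, obtained with $u'=1$.
\end{itemize}
The system is \emph{small} if all its solutions satisfy $|w|\le\frac14$.

\begin{lemma}\label{lem:grid}
Let $V\subseteq\R^m$ be a bounded basic set, possibly empty. There is an $N$ such that, for every sufficiently small rational $\delta>0$, there is a small grid system of size $N$ whose solution set is mapped homeomorphically onto $V$ by
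\[
w\mapsto\delta^{-1}\big(w(2),\dots,w(m+1)\big).
\]
Suppose moreover that $V\subseteq[-2,2]^m$, and that each defining polynomial has degree at most two, at most three terms, and coefficients in $\{\pm1,\pm2\}$. Then $N$ and the number of constraints are linear in the number of variables and polynomials, every $\delta\le c_0/N^2$ is allowed for an absolute constant $c_0>0$, and the construction takes polynomial time.
\end{lemma}

\begin{proof}
Introduce variables for intermediate results, and write products as differences of squares. We obtain a system of affine equations, inequalities $z\ge0$ and equations $z'=z^2$. All coordinates of its solutions are bounded by some rational $B\ge1$. Replace each variable $z$ by $x=\delta z$ and put $\rho=\delta B\le\frac12$. A squaring equation becomes $\delta x'=x^2$.

Call the condition ``$(1+\alpha)(1+\beta)=1$ and $\alpha\ge0$'' an inversion. The inequality $x\ge0$ is an inversion with $\alpha=x$ and a new variable $\beta$. Next let $x^*=1/(1+x)-1$. An inversion together with the affine equations
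\[
1+\alpha=(1+2\rho)(1+x),\qquad 1+x^*=(1+2\rho)(1+\beta)
\]
forces this value of $x^*$, and these conditions can be met whenever $|x|\le\rho$. Since
\[
x^2=-\Big(\frac{x^*+(-x)^*}{2}\Big)^{\!*},\qquad 0\le\frac{x^*+(-x)^*}{2}=\frac{x^2}{1-x^2}\le\rho\quad\text{for }|x|\le\rho,
\]
three inversions express a square. We now have a system of affine equations and inversions whose solutions correspond bijectively to the points of $V$. Every variable depends continuously on that point and has absolute value at most $4\rho$.

Store these variables as the values of $w$ at the nodes $2,3,\dots$, with the original variables first. For each inversion reserve four further nodes $j,j+1,k,k+1$. Impose the inversion constraint on $(j,k)$, together with the affine equations $\xi_j=\alpha$ and $\xi_k=\beta$. The node values used so far have absolute value at most $4Q\rho$.

It remains to express an affine equation $\sum_i c_iw(i)=c$. After dividing by a large integer, $\sum_i|c_i|\le1$ and $|c|\le1$. The equation then reads $C-C'=c$, where $C$ and $C'$ are convex combinations of node values and $w(1)=0$. Suppose that two numbers are values of $w$ at rational points. Two linear constraints copy them to two new adjacent nodes. After this, any rational convex combination of them is again a value of $w$ at a rational point. Repeating the step makes $C$ and $C'$ such values, and one more linear constraint imposes the equation. The new node values are uniquely and continuously determined, and they obey the same bound.

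Let $N$ be the last node used. It depends on the number of terms in the equations but not on their coefficients, so it can be fixed before $Q$ and $\delta$. The system is small once $4Q\delta B\le\frac14$. Under the additional hypotheses $B$ is an absolute constant, and each polynomial uses $O(1)$ nodes and constraints.
\end{proof}

\subsection{Encoding a grid system in data}

\begin{proposition}\label{prop:data}
From a small grid system one can compute in polynomial time a rational dataset containing the frame, and rational points $x'_2,\dots,x'_{N}$. The number $n$ of samples is linear in $N$ and the number of constraints. To each solution $w$ there corresponds a function $f_w$ with $f_w(x'_u)=w(u)/(4Q)$, and the following hold for every $L\ge3$.
\begin{enumerate}
\item[(a)] Each $f_w$ interpolates the data. It is computed by a network of depth $L$ with $R=L$, hidden widths at most $n$, and parameters that depend continuously on $w$.
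\item[(b)] Every interpolating network of depth $L$ has $R\ge L$. If $R=L$, then its function $f$ satisfies $\min(f,y_{\max})=\min(f_w,y_{\max})$ for some solution $w$, and $f=f_w$ when $L=3$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The data.} Assign to each inversion constraint its own \emph{reserved} interval $[i-1,i]$ with $4N<i\le5N$. Note that $G_0(4N)\ge N$ and $G_0(S)=4N+\frac12$. Add the following samples to the frame.
\begin{enumerate}
\item The points $(s,7N)$ with their base labels, for all $s\in\{0,\frac12,1,\dots,S\}$ except the midpoints of reserved intervals.
\item For each linear constraint, the point with $s\in[0,4N]$, $G_0(s)=\frac{u-u'}2$ and $t=\frac{u+u'}2$. Its label is the base label plus $c/(4Q)$.
\item For an inversion constraint $(j,k)$ with interval $[i-1,i]$, put $a_1=G_0(i-1)$, $a_2=G_0(i)$, $t_1=a_1+j+1$ and $t_2=a_2+k$. Add the four points
\[
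(i-\tfrac34,t_1),\quad(i-\tfrac12,t_1),\quad(i-\tfrac12,t_2),\quad(i-\tfrac14,t_2)
\]
with their base labels.
\end{enumerate}
By \eqref{eq:range}, all new labels are less than $y_{\max}$.

\smallskip
\emph{Proof of (b).} An interpolant has $\nu\ge\Lambda=1$, so $R\ge L$ by Lemma~\ref{lem:bound}. Suppose that $R=L$. Lemma~\ref{lem:bound} and Proposition~\ref{prop:rigid} give an admissible pair with $\min(f,y_{\max})=\min(f_{G,w},y_{\max})$, and $f=f_{G,w}$ when $L=3$. So $f_{G,w}$ fits every sample whose label is less than $y_{\max}$.

By \eqref{eq:net}, $F_w(a,7N)$ is strictly increasing in $a\ge0$. For $0\le a\le G_0(S)$ it equals $F_0(a,7N)$, because $w$ is constant beyond $N+1$. So the samples of type 1 say exactly that $G(s)=G_0(s)$ at their values of $s$. By convexity and admissibility, $G=G_0$ outside the interiors of the reserved intervals. The frame sample at $\gamma(Z)$ now gives $w(N+1)=0$, so $w$ is a grid function. By \eqref{eq:wave}, the samples of type 2 say exactly that $w$ satisfies the linear constraints.

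Consider the samples of type 3. For $s\in[i-1,i]$ the value $a=G(s)$ lies in $[a_1,a_2]$, where $a_1\ge N$ and $a_2-a_1=i/S\le1$. Hence $t_1-a\in[j,j+1]$ and $t_2-a\in[k,k+1]$, while $t_1+a$ and $t_2+a$ are at least $N+1$. Using $w(j+1)=w(k)=0$, we find
\begin{align*}
F_w(a,t_1)&=F_0(a_1,t_1)+(2Q-j)(1+\xi_j/2)(a-a_1),\\
F_w(a,t_2)&=F_0(a_2,t_2)-(2Q-k)(1+\xi_k/2)(a_2-a).
\end{align*}
So the four samples say exactly that
\begin{align*}
(1+\xi_j/2)\,(G(s)-a_1)&=G_0(s)-a_1&&\text{for }s=i-\tfrac34,\ i-\tfrac12,\\
(1+\xi_k/2)\,(a_2-G(s))&=a_2-G_0(s)&&\text{for }s=i-\tfrac12,\ i-\tfrac14 .
\end{align*}
Both factors must be positive. The graph of $G$ then contains three collinear points over each half of $[i-1,i]$. So $G$ is affine on the two halves, with slopes
\begin{equation}\label{eq:slopes}
\frac{i/S}{1+\xi_j/2}\qquad\text{and}\qquad\frac{i/S}{1+\xi_k/2}.
\end{equation}
Their average must be $i/S$, which is equivalent to $(1+\xi_j)(1+\xi_k)=1$. Convexity requires the first slope to be at most $i/S$, which is equivalent to $\xi_j\ge0$.

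Thus $w$ solves the system, and it determines $G$. For any solution $w$, write $G_w$ for the function that has the slopes \eqref{eq:slopes} on each reserved interval and equals $G_0$ elsewhere. Put $f_w=f_{G_w,w}$. This proves (b).

\smallskip
\emph{Proof of (a).} Let $w$ be a solution. As $|w|\le\frac14$, its second differences satisfy $|d_j|\le1\le\mu_j$, and $|\xi_j|\le1/Q$. The slopes \eqref{eq:slopes} are $(1\mp\epsilon)i/S$ with $0\le\epsilon\le1/(2Q)$. Since $i\le5N\le Q$, they differ from $i/S$ by at most $1/(2S)$. So $G_w$ is convex and $(G_w,w)$ is admissible. The function $f_w$ fits the frame by \eqref{eq:wave}, and it fits the other samples by the equivalences above.

We now build a balanced network of depth three. The first layer contains $t_+$ with $q=\frac12$. For each $b\in\{0,\frac12,\dots,S-\frac12\}$ it also contains $(s-b)_+$, with $q$ equal to half the jump of $G_w'$ at $b$. These numbers sum to $1$, because the final slope of $G_w$ is $1$. The second layer has the preactivations $\frac12(G_w+t_+-j)$ and $\frac12(G_w-t_++j)$ for $j\in[N+1]$. Their output weights are $(\mu_j+d_j)/(2Q)$ and $(\mu_j-d_j)/(2Q)$, which sum to $1$. By \eqref{eq:net}, this network computes $f_w$.

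For $L>3$, pass the nonnegative function $f_w-y_{\min}$ through layers of one neuron, and add $y_{\min}$ at the output. All widths are at most $2S+1\le n$. The rescaling in Lemma~\ref{lem:bound} gives $R=L$ and is continuous in $w$.

\smallskip
\emph{Test points.} For $u\in\{2,\dots,N\}$ put $u'=h(u)/Q\in[0,1]$. Let $x'_u$ be the point with $s\in[0,4N]$, $G_0(s)=\frac{u-u'}2$ and $t=\frac{u+u'}2$. Since $h(u')=w(u')=0$, we get $4Qf_w(x'_u)=h(u)-Qu'+w(u)=w(u)$.
\end{proof}

\subsection{From interpolation to squared loss}

Let $(X,y)$ be the dataset of Proposition~\ref{prop:data}. Write $\Lambda(f)=v^Tf(X)$, so that $v^Ty=1$ and $\|v\|^2\le8$. Multiplying all biases by $\Gamma>0$ replaces $f$ by $f^\Gamma(x)=\Gamma f(x/\Gamma)$ and does not change $R$.

\begin{lemma}\label{lem:loss}
Suppose that $\kappa=\lambda/\Gamma^2<1/(16L)$. For the dataset $(\Gamma X,\ \Gamma(y+2\kappa v))$, every network satisfies
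\[
J\ge J_0:=\Gamma^2\big(\kappa L+2\kappa^2\|v\|^2\big).
\]
A network computing $f^\Gamma$ attains $J_0$ if and only if $f(X)=y$ and $R=L$.
\end{lemma}

\begin{proof}
We use the following inequality, valid for $0<p<1$ and all real $r$:
\[
|1+r|^p\ge1+pr-r^2 .
\]
For $r\le-1$ the right side is negative. For $r>-1$, concavity gives $(1+r)^{1-p}\le E:=1+(1-p)r$, and $E\ge p$. Hence $(1+r)^p\ge(1+r)/E=1+pr-p(1-p)r^2/E\ge1+pr-r^2$.

Let $\Delta=f(X)-y$ and $r=v^T\Delta$, so that $\Lambda(f)=1+r$. Lemmas~\ref{lem:atoms} and \ref{lem:bound}, with $p=2/L$, give $R\ge L+2r-8L\|\Delta\|^2$. Therefore
\[
\Gamma^{-2}J=\tfrac12\|\Delta\|^2-2\kappa r+2\kappa^2\|v\|^2+\kappa R\ \ge\ \Gamma^{-2}J_0+\big(\tfrac12-8\kappa L\big)\|\Delta\|^2 .
\]
So $J=J_0$ requires $\Delta=0$, and it then holds exactly when $R=L$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main}, \ref{thm:top} and \ref{thm:er}}

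\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma~\ref{lem:width} below to the training and test points together. It shows that the prediction set is nonempty and compact, and that it is the prediction set of one finite architecture. It is therefore defined by a first-order formula with rational coefficients. By the Tarski--Seidenberg theorem it is semialgebraic over $\mathbb Q$.

Conversely, let $K$ be given. The finiteness theorem \cite[Theorem~2.7.2]{bcr} states that a closed semialgebraic set over a real closed field is a finite union of sets defined by weak polynomial inequalities. Apply it over the real algebraic numbers and transfer the result to $\R$. This gives $K=\bigcup_i\{z:p_{ij}(z)\ge0\ \forall j\}$, with real algebraic coefficients. Replace each coefficient by a variable, fixed by its minimal polynomial and a rational isolating interval. Add variables $\beta_i$ with $\beta_i^2=\beta_i$ and $\sum_i\beta_i=1$, and require $\beta_ip_{ij}\ge0$. The result is a nonempty bounded basic set $V$ whose projection to the first $m$ coordinates is $K$.

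Apply Lemma~\ref{lem:grid} to $V$ and Proposition~\ref{prop:data} to the resulting system. Take $\Gamma=4Q/\delta$, with $\delta$ small enough for Lemma~\ref{lem:loss}. Since $V$ is nonempty, the value $J_0$ is attained. By Lemma~\ref{lem:loss} and Proposition~\ref{prop:data}, every $f_w^\Gamma$ is optimal and is realized with hidden widths at most $n$. Moreover, every optimal function agrees with some $f_w^\Gamma$ after truncation at $\Gamma y_{\max}$. For $u=2,\dots,m+1$,
\[
f_w^\Gamma(\Gamma x'_u)=w(u)/\delta<\Gamma y_{\max}.
\]
So the prediction set at the points $\Gamma x'_2,\dots,\Gamma x'_{m+1}$ is $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}]
Take $V=K$ in the previous proof, and note that $y^*=\Gamma y_{\max}$. The solution $w$ depends continuously on $z\in K$. By Proposition~\ref{prop:data}(a), so do $f_w^\Gamma$ and a choice of parameters for it, which we may pad with zeros. By Proposition~\ref{prop:data}(b), the map $z\mapsto f_w^\Gamma$ is onto the optimal functions, after truncation if $L>3$. Evaluation at the test points is a continuous inverse, which proves (a). Evaluation followed by the choice of parameters is a retraction, which proves (b).
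\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:er}]
By Lemma~\ref{lem:width} we may bound the widths by a polynomial in $n$. With variables for the parameters and for all activations on the samples, both problems become existential sentences of polynomial length. So they lie in $\ER$.

It is $\ER$-complete to decide whether a system of equations of the forms $z=1$, $z+z'=z''$ and $zz'=1$ has a solution with all variables in $[\frac12,2]$ \cite{aam}. Apply the second part of Lemma~\ref{lem:grid} to such a system, and then apply Proposition~\ref{prop:data}. This gives, in polynomial time, a dataset that can be interpolated with $R\le L$ if and only if the system is solvable. Lemma~\ref{lem:loss}, with a large enough constant integer $\Gamma$, turns this into the question whether $J\le J_0$ is attainable.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:valleys}]
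Take $K=V=\{0,1\}^m$, defined by $z_i^2=z_i$. Then $n=O(m)$. By the compactness in Lemma~\ref{lem:width}, there is an $\epsilon>0$ such that every network with $J\le J_0+2\epsilon$, of any width, has test predictions within distance $\frac14$ of $K$.

Let $\tilde J$ be the objective for a perturbed dataset, and put $J_1=J_0+\epsilon$. If $J\le J_1$ or $\tilde J\le J_1$, then the residuals and $R$ are bounded independently of the width. So is the Lipschitz constant of the network, which is at most $(R/L)^{L/2}$. Hence $|J-\tilde J|\le\epsilon$ on all such networks, for all sufficiently small perturbations. The predictions of networks with $\tilde J\le J_1$ therefore include $K$ and stay within $\frac14$ of it. They form at least $2^m$ components, and so do the functions.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rad}]
Take $K=V=\{\zeta\}$. For every optimal network, $\delta\zeta=w(2)=d_1=\pi_1-1$, in the notation of the proof of Proposition~\ref{prop:rigid}. There $\pi_1$ is $4Q$ times the product of a sum of first-layer numbers $q_k$ and a sum of second-layer numbers $q_k$. Case~1 of that proof does not change these numbers. By Lemma~\ref{lem:bound} they are squared row norms of $W^{(1)}$ and $W^{(2)}$, which proves the first claim.

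For (a), let $\zeta$ be the real root of $z^5-z-1$, whose Galois group is $S_5$. For (b), use the same dataset. Let $\mathbb F\subset\R$ be the field generated by the penalty weights and by the values of the dictionary at the training and test points. Once the sign pattern of a Lasso solution is fixed, its optimality conditions are linear equations and inequalities over $\mathbb F$. So some solution has all its coefficients in $\mathbb F$. Its test prediction is expressible by radicals, and hence differs from $\zeta$.
\end{proof}

\subsection{Additional lemma}

\begin{lemma}\label{lem:width}
Fix $n'$ points that include the training inputs. Every network agrees on these points with a network of the same depth, no larger $R$, and hidden widths $n'(n'+1)/2+1$. For networks with $J\le J_1$, the replacement can be chosen in a compact set of parameters that depends only on the problem, the points and $J_1$.
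\end{lemma}

\begin{proof}
Fix a hidden layer. Let $z_k\in\R^{n'}$ list the values of neuron $k$, let $H$ have the rows $z_k^T$, and let $r_k$ be the squared norm of the incoming weights of neuron $k$. By Carath\'eodory's theorem for cones, there are $c_k\ge0$, at most $n'(n'+1)/2+1$ of them nonzero, such that
\[
\sum_kc_k\,(z_kz_k^T,\ r_k)=\sum_k(z_kz_k^T,\ r_k).
\]
Multiply the incoming weights and the bias of neuron $k$ by $\sqrt{c_k}$. The new activation matrix $\tilde H$ satisfies $\tilde H^T\tilde H=H^TH$, so $H=U\tilde H$ for an orthogonal matrix $U$. Replace the outgoing matrix $W$ by $WU$, and delete the neurons with $c_k=0$. The other layers take the same values as before, and $R$ does not increase. Do this in each hidden layer, and pad with zero neurons if necessary.

Next adjust the biases, starting from the first layer. If a hidden preactivation is negative at all the points, raise its bias until it vanishes at one of them. If it is positive at all the points, lower its bias in the same way and compensate in the biases of the next layer. Every hidden preactivation then vanishes at one of the points or changes sign among them. By induction over the layers, the hidden biases are bounded in terms of $R$ and the points. Finally, $J\le J_1$ bounds $R$ and the residuals, and hence the output bias.
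\end{proof}

\end{document}
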